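\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\tb}{\mathrm{TB}}
\renewcommand{\L}{\mathrm L}
\newcommand{\R}{\mathrm R}
\newcommand{\cg}[2]{\{#1\mid #2\}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[A short proof of constructive comparison]{A short proof of constructive comparison\\ in bidding combinatorial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kant, Larsson, Rai and Upasany (2022) gave a play test for comparing a discrete bidding game $G$ with $0$. Suppose that Left, starting with neither money nor the tie-breaking marker, has an optimal strategy in $G$ that always bids $0$. Then $G\ge 0$ if and only if she wins from this start. We prove their theorem, for every total budget, by one short induction from the rules of play. The key step exchanges two consecutive bids of Right. Neither outcome monotonicity nor any estimate of the worth of the marker is needed.
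\end{abstract}

\maketitle

\section{Introduction}

In the papers \cite{KLRU,KLRU2}, Kant, Larsson, Rai and Upasany extend normal play combinatorial game theory \cite{BCG,C} to games in which each move is sold at a discrete auction. The main theorem of \cite{KLRU2} concerns the inequality $G\ge 0$, whose definition involves every sum $G+X$. It says that playing $G$ alone decides the inequality, provided that Left can play optimally by always bidding $0$. We give a short proof of this theorem (Theorem~\ref{thm:main}).

Auctions of this kind are due to Richman \cite{LLPU}, and Develin and Payne \cite{DP} studied a discrete version; see \cite{KL} for a survey. The only earlier argument for the theorem that we know is the one in \cite{KLRU2}. It runs two inductions, on five assertions in total, and both rely on the Outcome Monotonicity and Marker Worth lemmas of \cite{KLRU}. We run one induction, on one assertion, and use neither lemma.

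We begin with the rules, which are those of \cite{KLRU,KLRU2}. A \emph{game form} $G$ is given by its Left options $G^L$ and its Right options $G^R$, which are again game forms. Its game tree is finite, and the height of the tree is the \emph{birthday} of $G$. The form without options is called $0$.

Fix an integer $\tb\ge 0$, the \emph{total budget}. In the \emph{position} $(G,p)$, where $p\in\{0,\ldots,\tb\}$, Left has $p$ dollars, Right has $\tb-p$ dollars, and Right holds a tie-breaking \emph{marker}. If Left holds the marker instead, we write $(G,\hat p\,)$. The symbol $\tilde p$ stands for either $p$ or $\hat p$, and all tildes within one statement indicate the same marker holder. A round of play goes as follows.
\begin{enumerate}[(i)]
\item The players simultaneously bid nonnegative integer amounts that they can afford. The holder of the marker may include it in the bid, which we indicate by a hat.
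\item The higher amount takes the auction, and the marker holder takes a tie.
\item The player who takes the auction pays their bid to the opponent. If this player holds the marker, then it changes hands exactly when it was included or the amounts were tied. Otherwise the marker stays where it is.
\item The player who takes the auction must move to one of their options, and loses the game if there is none.
\end{enumerate}
For example, the marker holder loses the game $0$, because the opponent can bid $0$.

We say that Left \emph{wins} a position if she has a pure strategy that defeats every play by Right. In \cite{KLRU} it is shown that every position has a pure subgame perfect equilibrium, and the winner in equilibrium is called the \emph{partial outcome} $o(G,\tilde p\,)\in\{\L,\R\}$. No deviation helps the loser in an equilibrium, so $o(G,\tilde p\,)=\L$ means precisely that Left wins $(G,\tilde p\,)$. We use equilibria only for this translation of terminology.

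Section~\ref{sec:sums} has the remaining definitions, and Section~\ref{sec:main} has the whole proof. In Section~\ref{sec:comparison} we compare it with the earlier argument, and in Section~\ref{sec:open} we recall two questions that it leaves open.

\section{Sum, partial order and winning bids}\label{sec:sums}

A move in the \emph{disjunctive sum} $G+X$ is a move in exactly one of the two components. We write $G\ge 0$ if, for all game forms $X$ and all budgets $\tilde q$,
\[
o(X,\tilde q\,)=\L \quad\Longrightarrow\quad o(G+X,\tilde q\,)=\L .
\]

A bid of Left is \emph{winning} in a position if it is the first bid of a winning strategy. Equivalently, whatever Right bids,
\begin{itemize}
\item if Left takes the auction, then some move of hers leads to a position that she wins;
\item if Right takes the auction, then every move of his leads to a position that she wins.
\end{itemize}
The second condition holds vacuously if Right has no move. In a position with partial outcome $\L$, the optimal bids of Left are her winning bids.

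As in \cite{KLRU2}, Left has an \emph{optimal $0$-bid strategy} in a position if the bid $0$ is optimal for her there and at each later stage of her play. If the partial outcome is $\L$, such a strategy wins. This consequence is all that we need.

\begin{defi}[Free Position]
A position is \emph{free} if Left has a winning strategy in which she always bids $0$.
\end{defi}

\section{A short proof of the main theorem}\label{sec:main}

In alternating play, Left wins $G+X$ by following her strategy in $X$ and answering each Right move in $G$ locally \cite{BCG,C}. In bidding play, Right may move in $G$ and then outbid Left before she can answer. We deal with this by keeping track of the bid with which Left wins. The induction hypothesis then covers his second move, once his two bids are exchanged.

\begin{lem}[Winning Bids Persist]\label{lem:persist}
Suppose that $(G,p)$ is free and that $p+q\le\tb$. Then each winning bid of Left in $(X,\tilde q\,)$ is also winning in $(G+X,\tilde{p+q})$.
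\end{lem}

\begin{proof}
Right holds the marker in $(G,p)$. Hence, for every $G^R$ and every integer $t$ with $0\le t\le\tb-p$,
\begin{enumerate}[(a)]
\item $(G^R,p+t)$ is free if $t>0$;
\item $(G^{RL},p+t)$ is free for some Left option $G^{RL}$ of $G^R$.
\end{enumerate}
Indeed, these positions arise against Left's winning $0$-bid strategy. For (a), Right bids $t$ and moves to $G^R$. For (b), he bids $\hat t$, moves to $G^R$, and then bids $0$, so that Left must move and return the marker.

We use induction on the birthday of $G+X$, for all budgets at once. In the sum, let Left make a bid that is winning in $(X,\tilde q\,)$. Denote its amount by $\ell$, and the amount of Right's bid by $r$.

\medskip\noindent\textbf{Case 1:} Left takes the auction, or Right takes it and moves in $X$.

Since $r\le\tb-p-q\le\tb-q$, the same round can be played in $(X,\tilde q\,)$. Let Left choose a winning move there if she takes the auction. The round then ends in a position $(X',q')$ or $(X',\hat{q'}\,)$ that she wins. With the same move, the sum reaches $(G+X',p+q')$ or $(G+X',\hat{p+q'})$, respectively, which she wins by induction.

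\medskip\noindent\textbf{Case 2:} Right moves to $G^R+X$, and the marker stays where it is.

There was no tie, so $r>0$, and $(G^R,p+r)$ is free by (a). Left wins the new position $(G^R+X,\tilde{p+r+q})$ by induction.

\medskip\noindent\textbf{Case 3:} Right moves to $G^R+X$, and hands over the marker.

Here $\tilde q=q$ and $r\ge\ell$, and the new position is $(G^R+X,\hat{p+q+r})$. Left now bids $\hat\ell$. If she takes the auction, she chooses $G^{RL}$ by (b), with $t=r-\ell$. This gives $(G^{RL}+X,p+t+q)$, which she wins by induction.

Otherwise Right pays some $s>\ell$. He loses unless he can move, say to a Right option $Y$ of $G^R+X$. His two bids and moves form the first line below, and in the second line the bids are exchanged:
\begin{align*}
(G+X,\,p+q)&\xrightarrow{\ \hat r\ }(G^R+X,\,\hat{p+q+r})\xrightarrow{\ s\ }(Y,\,\hat{p+q+r+s}),\\
(G+X,\,p+q)&\xrightarrow{\ s\ }(G^R+X,\,p+q+s)\xrightarrow{\ \hat r\ }(Y,\,\hat{p+q+r+s}).
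\end{align*}
Since $s>0$, the position $(G^R,p+s)$ is free by (a). By induction, $\ell$ is therefore a winning bid in $(G^R+X,p+q+s)$. The last step of the second line is a legal reply to this bid, because $\ell\le r\le\tb-(p+q+s)$. Hence Left wins $(Y,\hat{p+q+r+s})$.
\end{proof}

\begin{thm}[Main Theorem of \cite{KLRU2}]\label{thm:main}
Let the total budget be arbitrary, and let $G$ be a game form such that Left has an optimal $0$-bid strategy in $(G,0)$. Then $G\ge 0$ is equivalent to $o(G,0)=\L$.
\end{thm}

\begin{proof}
$\Rightarrow$: Left wins $(0,0)$, so the definition of $G\ge 0$ gives $o(G,0)=\L$.

\noindent$\Leftarrow$: Left's optimal $0$-bid strategy wins, so $(G,0)$ is free. By Lemma~\ref{lem:persist} with $p=0$, she wins $(G+X,\tilde q\,)$ whenever she wins $(X,\tilde q\,)$.
\end{proof}

One of the tools of the earlier argument is now a special case.

\begin{cor}[Outcome Monotonicity, \cite{KLRU}]
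If $q<\tb$ and $o(X,\tilde q\,)=\L$, then $o(X,\tilde{q+1})=\L$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:persist} to the free position $(0,1)$.
\end{proof}

\section{Comparative analysis}\label{sec:comparison}

Several ingredients above are borrowed. Playing as if spare money were absent appears in \cite[Section~3]{DP}. Splitting Left's budget as $p+q$, copying her bid from $X$, and repeating it in order to answer in $G$ all appear in \cite[Sections~3 and~4]{KLRU2}. Our contribution is the induction hypothesis on bids, together with the exchange in Case~3. These remove the need to ask where Right makes his second move, or to compare a marker with a dollar.

The argument in \cite{KLRU2} first states a lemma called the Additive Property. It has three assertions, treated by simultaneous induction, and the theorem then receives its own induction on two more. The first two assertions of the lemma follow from Lemma~\ref{lem:persist} by forgetting the bid. In the third, Left holds the marker in the component where she bids $0$. For winning $0$-bid strategies, the form in which the comparison tests of \cite{KLRU2} are applied, it reads
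\begin{equation}\label{eq:third}
(G,\hat p\,)\text{ free},\quad o(H,q)=\L,\quad p+q\le\tb
\quad\Longrightarrow\quad o(G+H,\hat{p+q})=\L .
\end{equation}
One might try to shorten that argument by setting $p=0$ in the Additive Property. However, its first assertion is derived using the third, and the proof of the third (in the arXiv version) omits the case where Right ties a positive bid, which costs Left the marker. In fact \eqref{eq:third} can fail. The following example plays no part in the proof of Theorem~\ref{thm:main}. It explains why Lemma~\ref{lem:persist} has no such clause.

Recall the forms $*=\cg{0}{0}$, ${\uparrow}=\cg{0}{*}$ and $-1=\cg{\varnothing}{0}$, and put
\begin{gather*}
J=\cg{{\uparrow}}{0},\qquad A=\cg{0}{J},\qquad G=\cg{0}{A},\\
T(Y)=\cg{\cg{Y}{-1}}{-1},\qquad F(Y)=\cg{0}{T(Y)},\qquad H=F(F(0)).
\end{gather*}

\begin{prop}
Let $\tb=2$. Then $(G,\hat 0\,)$ is free and $o(H,1)=\L$, but $o(G+H,\hat 1\,)=\R$.
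\end{prop}

\begin{proof}
Let Left always bid $0$ from $(G,\hat 0\,)$. If she takes the auction at $G$ or $A$, she gives up the marker, moves to $0$, and wins. Otherwise play reaches $(J,\hat 2\,)$ and continues with $({\uparrow},2)$, $(*,\hat 2\,)$, $(0,2)$. Thus $(G,\hat 0\,)$ is free.

If Left wins $(Y,1)$, then she wins $(F(Y),1)$ by bidding $1$. Namely, either she moves to $(0,0)$, or Right moves to $(T(Y),\hat 2\,)$, from which her bids $0$ and $1$ lead to $(Y,1)$. She wins $(0,1)$, so two applications give $o(H,1)=\L$.

For the sum, let Right include the marker whenever he holds it. We need three facts.
\begin{enumerate}[(i)]
\item Right wins $(-1,\hat q\,)$ and $(G+(-1),\hat q\,)$ for every $q$. He always bids $0$ and moves only in $-1$.
\item Left loses if she moves from $G+F(Y)$ and is left with budget $0$. Her move gives $(F(Y),0)$ or $(G,0)$. From the former, Right moves to $(T(Y),\hat 0\,)$ and $(-1,\hat 1\,)$. From the latter, he moves to $(A,\hat 0\,)$ and $(J,\hat 1\,)$, and bids $1$. Either he then moves to $(0,\hat 2\,)$, or Left moves to $({\uparrow},0)$ and he continues to $(*,\hat 0\,)$ and $(0,\hat 1\,)$.
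\item Suppose that Right \emph{goes all in}, that is, bids all his money in each round. Then Left cannot take an auction with budget $0$, $\hat 0$ or $1$. Taking one from $\hat 1$ leaves her with $0$, and taking one from $2$ leaves her with $0$ or $1$. Taking one from $\hat 2$ leaves her with one of these five budgets. So from $\hat 2$ she takes at most two in a row, and after two her budget is $0$ or $1$.
\end{enumerate}
In $(G+H,\hat 1\,)$, Right goes all in. By (ii) we may assume that he takes the first auction, and he moves to $(G+T(F(0)),\hat 2\,)$. At his next move he turns the second component into $-1$ and wins by (i), unless Left first moves twice in that component. By (iii), the position is then $(G+F(0),q)$ with $q\le 1$. Here Right bids $0$. If Left outbids him, she loses by (ii). Otherwise he moves to $(G+T(0),\hat q\,)$ and goes all in again. By (iii), Left gets at most one move before he turns the second component into $-1$ and wins.
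\end{proof}

\section{Open problems}\label{sec:open}

The $0$-bid hypothesis enters the proof of Lemma~\ref{lem:persist} only through (a) and (b). We do not settle the following two questions about it, both of which come from \cite{KLRU2}.

\begin{problem}
For $\tb>0$, does $o(G,0)=\L$ alone imply $G\ge 0$?
\end{problem}

\begin{problem}
For $\tb>0$, does $G\ge 0$ imply that $(G,0)$ is free?
\end{problem}

\end{document}
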